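# Abstaining Gains No More Robustness Than It Costs in Accuracy, Unless the Data Density Has Valleys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two defenses against bounded perturbations: moving the decision boundaries of a classifier, and letting it abstain. Let $e^*(\varepsilon)$ be the least adversarial error at attack radius $\varepsilon$ that can be reached by moving boundaries alone. We prove that, if the observations have a log-concave density, then every abstaining or randomized classifier satisfies $e_{\rm nom}+e_{\rm adv}(\varepsilon)\ge e^*(\varepsilon)$. This holds for every norm, dimension, number of classes, and assignment of labels, and it is sharp. The known reduction from detection to classification gives only $e^*(\varepsilon/2)$ on the right. We also prove that $e^*(\varepsilon)/\varepsilon$ is nonincreasing. For other densities, both results hold with a sharp factor that measures the depth of the valleys of the density. Finally, we characterize the densities for which a stronger form of the inequality holds without loss. The proofs rest on a geometric theorem that bounds the mass one must remove from several sets to put them at a prescribed distance.

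## I. Introduction

Small, deliberately chosen changes to an observation can reverse the decision of an accurate classifier [2]. A designer can respond by moving the decision boundaries, or by allowing the classifier to withhold its decision. The second response is attractive in safety-critical systems, where a refusal is cheaper than a mistake.

Al Makdah, Katewa, and Pasqualetti [1] evaluate such a classifier by two numbers. Its nominal error counts mistakes and refusals on clean observations, and its adversarial error counts only mistakes on attacked observations. They show that enlarging the abstain region raises the first and lowers the second. They leave open how this tradeoff compares with tuning the boundaries, and what can be gained by designing both together.

We study these questions for an attacker who may add any perturbation of norm less than $\varepsilon$. If the classes are separated by an empty band of width $\varepsilon$, abstaining on the band makes both errors zero, although every classifier that must decide may be vulnerable. We show that low-density regions of this kind are the only source of such an advantage. Without them, each unit of adversarial error removed below the best value available from boundary tuning costs at least one unit of nominal error.

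**Contributions.** Let $f$ be the density of the observations in $\mathbb R^d$, with all classes pooled.

First, we prove that every classifier, however it abstains or randomizes, satisfies
$$e_{\rm nom}+\kappa\, e_{\rm adv}(\varepsilon)\ \ge\ e^*(\varepsilon).$$
Here $\kappa\ge1$ is the valley depth of $f$, and $\kappa=1$ for every log-concave density.

Second, we prove that the optimal adversarial error grows at most linearly with the radius:
$$e^*(r)\le\big(1+\kappa(r/\varepsilon-1)\big)\,e^*(\varepsilon)\qquad (r\ge\varepsilon).$$
Both inequalities are sharp for every $\kappa$. Neither has an additional factor depending on the dimension, the norm, or the number of classes.

Third, the first inequality remains true when $e_{\rm adv}$ is replaced by a smaller quantity, the probability that the attacker can obtain two different decisions. We show that this stronger form holds with factor one for all radii and labelings exactly when $f^{-1/(d-1)}$ is convex, or $f$ is unimodal if $d=1$.

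**Related work.** Abstaining as a defense is studied in [1], [3], [5]. The closest result is due to Tramèr [4]: a deterministic classifier that may abstain under attacks of radius $\varepsilon$ yields one that never abstains and withstands radius $\varepsilon/2$. In our notation, this gives $e_{\rm nom}+e_{\rm adv}(\varepsilon)\ge e^*(\varepsilon/2)$. The same factor two appears in [5], [6], and it cannot be removed for arbitrary data.

The optimal adversarial error has been described through separated sets [7], optimal transport [8], [9], set packing [10], and nonlocal perimeters [11]. Randomization can lower it substantially when there are many classes [10]. These works describe the optimum at a fixed radius, whereas our results require comparing different radii.

That convexity links boundary area with behavior at finite distances is a theme of Ledoux [12] and E. Milman [13]. For two classes, the Euclidean norm, and log-concave $f$, the heat-flow method of [12] gives our second inequality up to a constant factor. Our proof is different. It borrows the closest-pair idea of Frankel [14], the Jensen–Alexandrov argument from viscosity solutions [15], and the concavity of Jacobians along normal rays [16]. The exponent $-1/(d-1)$ also occurs in the integral inequalities of Dancs and Uhrin [17].

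**Paper's organization.** Section II defines the errors and the valley depth. Section III proves the geometric theorem. Section IV derives the tradeoff, the growth bound, and the converse, and gives two examples. Section V lists open questions.

## II. Problem setup and preliminary notions

An observation $x\in\mathbb R^d$ belongs to one of $m\ge2$ classes, with priors $p_i$ and densities $f_i$. Write
$$d\mu_i=p_if_i\,dx,\qquad \mu=\sum_i\mu_i,\qquad f=\sum_ip_if_i .$$
Throughout, $f$ is continuous on an open convex set $\Omega$ and vanishes outside it. We assume nothing about the individual $f_i$, so labels may be noisy and class boundaries may be irregular. Attacks are measured in an arbitrary norm $\|\cdot\|$, while $|\cdot|$ denotes the Euclidean norm.

A *classifier* is a Borel map $q=(q_1,\dots,q_m)$ with $q_i\ge0$ and $\sum_iq_i\le1$. At $x$, it outputs class $i$ with probability $q_i(x)$ and abstains with the remaining probability. It is *deterministic* if the $q_i$ are indicators of disjoint regions $\mathcal R_i$. It is *plain* if, in addition, these regions cover $\mathbb R^d$.

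**Definition 1 (Nominal error, adversarial error, and ambiguity).** For a classifier $q$ and a radius $\varepsilon>0$, let
$$
\begin{aligned}
e_{\rm nom}&=\sum_i\int(1-q_i)\,d\mu_i,\\
e_{\rm adv}(\varepsilon)&=\sum_i\int\sup_{\|\delta\|<\varepsilon}\ \sum_{j\ne i}q_j(x+\delta)\,d\mu_i(x).
\end{aligned}
$$
The ambiguity $e_{\rm amb}(\varepsilon)$ is the $\mu$-average of the second largest of the $m$ numbers $\sup_{\|\delta\|<\varepsilon}q_j(x+\delta)$. Finally, $e^*(\varepsilon)$ is the infimum of $e_{\rm adv}(\varepsilon)$ over plain classifiers. $\square$

The suprema are lower semicontinuous in $x$, so the integrals are defined. The first two quantities are the errors of [1] against a worst-case attacker. For a deterministic classifier, $e_{\rm amb}$ is the probability that the attacker can obtain two different class decisions, a relative of the boundary error of [18]. At least one of any two decisions is wrong, so every classifier has
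$$e_{\rm amb}(\varepsilon)\le e_{\rm adv}(\varepsilon).\tag{1}$$

A family $A=(A_1,\dots,A_m)$ is *$L$-separated* if points of different members are at distance at least $L$. We use the standard identity (see [7], [10])
$$1-e^*(\varepsilon)=\sup\Big\{\sum_i\mu_i(A_i)\ :\ A_i\subset\Omega\text{ compact},\ A\text{ is }2\varepsilon\text{-separated}\Big\}.\tag{2}$$
Indeed, for a plain classifier, the sets of points whose open $\varepsilon$-ball lies in $\mathcal R_i$ are $2\varepsilon$-separated, and they can be approximated by compact subsets. Conversely, the open $\varepsilon$-neighborhoods of a $2\varepsilon$-separated family are disjoint and extend to a partition.

For any family $A$, put $d_i(z)=\operatorname{dist}(z,A_i)$, with $d_i=\infty$ if $A_i$ is empty, and
$$D_A(z)=\min_{i\ne j}\big(d_i(z)+d_j(z)\big),\qquad O_A=\{z: d_i(z)<\varepsilon\text{ for at least two }i\}.$$

For $a,b>0$ and $0<t<1$, define the mean
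$$M_t(a,b)=\Big((1-t)\,a^{-\frac1{d-1}}+t\,b^{-\frac1{d-1}}\Big)^{-(d-1)} .$$
Set $M_t(a,b)=\min\{a,b\}$ if $d=1$ or $ab=0$.

**Definition 2 (Valley depth).** The valley depth $\kappa(L)$ is the least $\kappa\ge1$ such that
$$M_t\big(f(x),f(x')\big)\le\kappa\, f\big((1-t)x+tx'\big)\tag{3}$$
for all $t\in(0,1)$ and all $x,x'\in\Omega$ with $\|x-x'\|\le L$. It is $\infty$ if no such $\kappa$ exists. The density is *valley-free* if $\kappa(L)=1$ for every $L$. $\square$

**Remark 1 (Examples of valley depth).** Valley-free means that $f^{-1/(d-1)}$ is convex, or that $f$ is unimodal if $d=1$. Since $M_t$ is at most the geometric mean, all log-concave densities qualify. So do Student densities and the exponential mixture in [1, Example 1].

For Euclidean attacks, $\nabla^2\log f\preceq\beta I$ with $\beta\ge0$ gives $\kappa(2\varepsilon)\le e^{\beta\varepsilon^2/2}$. For a Gaussian mixture with covariance $\sigma^2I$ and means in a ball of radius $R$, one may take $\beta=(R^2-\sigma^2)_+/\sigma^4$. $\square$

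## III. Separating sets by removing mass

By (2), we must turn the decision regions of an arbitrary classifier into well-separated sets without discarding much mass. We do so by minimizing the discarded mass plus a penalty for proximity. If two of the remaining sets were too close, we show that removing a small cap from one of them would lower the total.

Call a norm $g=\|\cdot\|$ *round* if, away from the origin, it is smooth and $\nabla^2(g^2)\succ0$. Round norms are strictly convex, and every norm can be approximated by round ones [19, Sec. 3.4]. The two lemmas below concern round norms. We write $B(c,a)$ for the closed ball.

For a unit vector $n$, *coordinates adapted to $n$* are linear coordinates $(\xi,h)\in\mathbb R^{d-1}\times\mathbb R$ in which
$$n=(0,1),\qquad\nabla g(n)=(0,1),\qquad\nabla^2g(n)=\operatorname{diag}(I,0).$$
They exist because $\nabla^2g(n)$ annihilates $n$ and is positive definite on $\ker\nabla g(n)$. Locally, they can be chosen to depend continuously on $n$.

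The *tangential Hessian* of a function is the $\xi\xi$-block of its Hessian. For $g$ at $\pm an$, it equals $I/a$. If $d=1$, these blocks are empty and have determinant one.

For $\gamma\ne0$, let $\nu(\gamma)$ be the unit vector that maximizes $\langle\gamma,\cdot\rangle$. The map $\nu$ is smooth and homogeneous of degree zero, and $\nu(\nabla g(y))=y/\|y\|$. Differentiating this identity gives
$$D\nu(0,1)=\operatorname{diag}(I,0).\tag{4}$$

**Lemma III.1 (Tangent balls).** *In coordinates adapted to $n$, let $\psi_k\to\psi$ in $C^2$ near $x$. Suppose that $\nabla\psi(x)=(0,1)$, and that the tangential Hessian $X$ of $\psi$ at $x$ satisfies $X+I/a\succ0$ for some $a>0$. Let $y_k\to x$, $a_k\to a$, and*
$$c_k=y_k+a_k\,\nu(\nabla\psi_k(y_k)).$$
*If $w_k\to x$ and $w_k\in B(c_k,a_k)\setminus\{y_k\}$, then $\psi_k(w_k)>\psi_k(y_k)$ for all large $k$.*

*Proof.* Put $\chi_k=\|\cdot-c_k\|$, so that $\chi_k(w_k)\le\chi_k(y_k)$. By the choice of $c_k$, there are numbers $\lambda_k\to1$ such that $\psi_k+\lambda_k\chi_k$ has zero gradient at $y_k$.

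Suppose that $\psi_k(w_k)\le\psi_k(y_k)$ along a subsequence, and let $(\xi,h)$ be a limit of $(w_k-y_k)/|w_k-y_k|$. First-order expansions of $\psi_k$ and $\chi_k$ give $h\le0$ and $h\ge0$, so $|\xi|=1$. The second-order expansion of $\psi_k+\lambda_k\chi_k$ then gives $\xi^{\mathsf T}(X+I/a)\xi\le0$, a contradiction. $\blacksquare$

**Lemma III.2 (Removing a cap).** *Let $N$ be compact, $u=\operatorname{dist}(\cdot,N)$, $x\in N$, $\|n\|=1$, and $0<s<b$. Assume that*

*(i) every neighborhood of $x$ meets $N$ in positive volume;*

*(ii) $B(x+bn,b)\cap N=\{x\}$;*

*(iii) $u$ has a second-order Taylor expansion at $z=x+sn$, with tangential Hessian $U$.*

*Let $P$ be symmetric, with $P\prec U$ and $I+(b-s)P\succ0$. Then there are relatively open sets $C_\tau\subset N$ that contain $x$ and shrink to $x$ as $\tau\downarrow0$, with the following properties. The functions $u_\tau=\operatorname{dist}(\cdot,N\setminus C_\tau)$ converge uniformly to $u$, and every lower semicontinuous $\rho\ge0$ satisfies*
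$$\liminf_{\tau\downarrow0}\frac{\int_{\mathbb R^d}\rho\,(u_\tau-u)}{\operatorname{vol}C_\tau}\ \ge\ \int_0^b\rho(x+an)\,\frac{\det(I+(a-s)P)}{\det(I-sP)}\,da.\tag{5}$$

*Proof.* Use coordinates adapted to $n$. By (ii), the inequality $u\le\|\cdot-x\|$ is an equality at $z$. Hence $\nabla u(z)=(0,1)$ and $U\preceq I/s$, so $I-sP\succ0$. Define
$$X=P(I-sP)^{-1},\qquad \varphi\big(x+(\xi,h)\big)=h+\tfrac12\xi^{\mathsf T}X\xi .$$
For $0\le a\le b$ we have
$$I+aX=(I+(a-s)P)(I-sP)^{-1}\succ0.\tag{6}$$

We first show that $\varphi<0$ on $N\setminus\{x\}$ near $x$. Let $y=x+(\xi,h)\in N$ and $\zeta=(I-sP)^{-1}\xi$. Expanding $u(z+(\zeta,0))\le\|z+(\zeta,0)-y\|$ as $y\to x$, and using the homogeneity of the norm, gives
$$s+\tfrac12\zeta^{\mathsf T}U\zeta\le s-h+\frac{|\zeta-\xi|^2}{2s}+o(|\xi|^2).$$
Since $\zeta-\xi=sP\zeta$, this reads
$$\varphi(y)\le-\tfrac12\zeta^{\mathsf T}(U-P)\zeta+o(|\xi|^2).$$
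The right side is negative if $\xi\neq0$. If $\xi=0$, we get $h\le0$, so $\varphi(y)<0$ unless $y=x$.

Choose a bounded open neighborhood $\mathcal V$ of $x$ such that $\varphi<0$ on $(N\cap\overline{\mathcal V})\setminus\{x\}$, and set
$$C_\tau=\{y\in N\cap\mathcal V:\varphi(y)>-\tau\}.$$
By compactness, these sets shrink to $x$. By (i), they have positive volume and $x$ is not isolated in $N$. Thus $N\setminus C_\tau\to N$ in Hausdorff distance, and $u_\tau\to u$ uniformly.

Fix $a\in(0,b)$ and define $T_a(y)=y+a\,\nu(\nabla\varphi(y))$. By (4), $DT_a(x)=\operatorname{diag}(I+aX,1)$, so $T_a$ is a diffeomorphism near $x$. We claim that, for small $\tau$,
$$T_a(C_\tau)\subset\{u\le a<u_\tau\}.\tag{7}$$
The bound $u(T_a(y))\le a$ is immediate. If the other bound fails along a sequence $\tau\downarrow0$, there are $y_\tau\in C_\tau$ and $w_\tau\in(N\setminus C_\tau)\cap B(T_a(y_\tau),a)$. Every limit point of $w_\tau$ lies in $N\cap B(x+an,a)=\{x\}$. Hence $w_\tau\to x$, and eventually $\varphi(w_\tau)\le-\tau<\varphi(y_\tau)$. This contradicts Lemma III.1 and proves (7).

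By (7), a change of variables, and lower semicontinuity,
$$\liminf_{\tau\downarrow0}\frac1{\operatorname{vol}C_\tau}\int_{\{u\le a<u_\tau\}}\rho\ \ge\ \rho(x+an)\det(I+aX).$$
Since $u_\tau-u=\int_0^\infty\mathbf 1\{u\le a<u_\tau\}\,da$, Fatou's lemma and (6) give (5). $\blacksquare$

We now return to an arbitrary norm. Line integrals are taken with respect to arclength in that norm.

**Theorem III.3 (Cost of separation).** *Let $A_1,\dots,A_m\subset\Omega$ be disjoint compact sets, let $L>0$, and suppose $\kappa=\kappa(L)<\infty$. Let $\omega:\mathbb R^d\to[0,\infty)$ be lower semicontinuous, with*
$$\int_{[x,x']}\omega\ \ge1\quad\text{whenever }x\in A_i,\ x'\in A_j,\ i\ne j,\ \|x-x'\|<L.\tag{8}$$
*Then there is an $L$-separated family of compact sets $N_i\subset A_i$ such that*
$$\sum_i\mu(A_i\setminus N_i)\le\kappa\int\omega\,(L-D_A)_+\,d\mu.\tag{9}$$

*Proof.* We may assume that the right side of (9) is finite. In Steps 1–5 the norm is round.

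*Step 1: a minimizer and a closest pair.* Fix $\theta>0$, and let $\rho=\kappa\omega f+\theta$, which is lower semicontinuous. Over families of compact, possibly empty, sets $N_i\subset A_i$, minimize
$$\Phi(N)=\sum_i\mu(A_i\setminus N_i)+\int_{\mathbb R^d}\rho\,(L-D_N)_+ .$$
These families form a compact space under Hausdorff convergence. The masses $\mu(N_i)$ are upper semicontinuous, and the integral is lower semicontinuous by Fatou's lemma. Hence a minimizer exists.

Replacing $N_i$ by the support of $\mu|_{N_i}$ does not increase $\Phi$. We may therefore assume that Lemma III.2(i) holds at every point of every $N_i$.

We claim that $N$ is $L$-separated. Otherwise, after relabeling, the least distance $\ell\in(0,L)$ between different members is attained at some $x_0\in N_1$ and $x_0'\in N_2$. Put
$$n=(x_0'-x_0)/\ell,\qquad z(a)=x_0+an,\qquad s=\ell/2,\qquad \bar z=z(s).$$
Let $d_l=\operatorname{dist}(\cdot,N_l)$, $u=d_1$, and $v=d_2$.

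For $0<a<\ell$, the ball $B(z(a),a)$ meets $\bigcup_{l\ne2}N_l$ only at $x_0$. Indeed, a point of this intersection is at distance at least $\ell$ from $x_0'$. This forces equality in the triangle inequality, and strict convexity identifies the point as $x_0$. Likewise, $B(z(a),\ell-a)$ meets $\bigcup_{l\neq1}N_l$ only at $x_0'$. In particular,
$$u(z(a))=a,\qquad v(z(a))=\ell-a,\qquad d_l(z(a))>\max\{a,\ell-a\}\quad(l\ge3).\tag{10}$$

*Step 2: nearby points with second derivatives.* On a small closed ball $K$ about $\bar z$, the functions $u,v$ are infima of functions with uniformly bounded Hessians, so they are semiconcave. The function
$$F=u+v+|\cdot-\bar z|^4$$
has its unique minimum at $\bar z$, and $F-\Lambda|\cdot|^2/2$ is concave on $K$ for some $\Lambda>0$.

We recall Jensen's argument [15, Lemma A.3], because we need minima over all of $K$. For $|\gamma|\le\delta$, the minimizers of $F-\langle\gamma,\cdot\rangle$ on $K$ approach $\bar z$ as $\delta\to0$. At such a minimizer $z$,
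$$0\le F(w)-F(z)-\langle\gamma,w-z\rangle\le\tfrac\Lambda2|w-z|^2\qquad(w\in K).$$
For two such pairs $(z,\gamma)$ and $(z',\gamma')$, these bounds imply
$$\langle\gamma-\gamma',w-z'\rangle\le\tfrac\Lambda2\big(|w-z'|^2+|z-z'|^2\big).$$
Taking $w=z'+(\gamma-\gamma')/\Lambda$ gives $|\gamma-\gamma'|\le\Lambda|z-z'|$. A Lipschitz map thus sends the set of minimizers onto a ball, so this set has positive volume.

By Alexandrov's theorem [15, Theorem A.2], a semiconcave function has a second-order expansion almost everywhere. We obtain $z_k\to\bar z$ and $\gamma_k\to0$ such that $z_k$ minimizes $F-\langle\gamma_k,\cdot\rangle$ on $K$, and both $u$ and $v$ have second-order expansions at $z_k$.

Let $x_k\in N_1$ and $x_k'\in N_2$ be nearest points to $z_k$. Write $s_k=u(z_k)$ and $n_k=(z_k-x_k)/s_k$. By Step 1, $x_k\to x_0$ and $x_k'\to x_0'$, so $s_k\to s$ and $n_k\to n$. Moreover,
$$\nabla^2u(z_k)\preceq\nabla^2g(z_k-x_k),\qquad\nabla^2v(z_k)\preceq\nabla^2g(z_k-x_k'),$$
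$$\nabla^2u(z_k)+\nabla^2v(z_k)\succeq-o(1)I.$$
Both Hessians are therefore bounded, and they converge along a subsequence. In coordinates adapted to $n$, the tangential blocks $U,V$ of their limits satisfy
$$-I/s\preceq-V\preceq U\preceq I/s.\tag{11}$$

*Step 3: the normal ray extends almost to the other set.* Fix $b\in(s,\ell)$ and let $c_k=x_k+bn_k$. We claim that $B(c_k,b)\cap N_1=\{x_k\}$ for large $k$.

Otherwise, along a subsequence, the intersection contains some $y_k\ne x_k$. By Step 1, $y_k\to x_0$. The points $w_k=y_k+(s_k/b)(c_k-y_k)$ then satisfy
$$w_k\to\bar z,\qquad w_k\in B(c_k,b-s_k)\setminus\{z_k\},\qquad u(w_k)\le s_k .$$
Define
$$\psi_k(z)=F(z_k)+\langle\gamma_k,z-z_k\rangle-\|z-x_k'\|-|z-\bar z|^4 .$$
Then $\psi_k\le u$ on $K$, with equality at $z_k$. Hence $\nu(\nabla\psi_k(z_k))=n_k$.

The functions $\psi_k$ converge in $C^2$. At $\bar z$, their limit has gradient $(0,1)$ and tangential Hessian $-I/s$. Since $b-s<s$, Lemma III.1 gives $\psi_k(w_k)>s_k\ge u(w_k)$ for large $k$. This contradiction proves the claim.

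*Step 4: the optimality condition.* Fix $\eta>0$ and a symmetric $P\prec U$ with $I+(b-s)P\succ0$. Consider the open set
$$W=\big\{u+v<L-\eta\ \text{ and }\ d_l>\max\{u,v\}+\eta\text{ for all }l\ge3\big\}.$$
By Steps 2 and 3, Lemma III.2 applies to $N_1$ at $x_k$ for large $k$, with direction $n_k$ and parameters $s_k,b,P$.

Remove $C_\tau$ from $N_1$. The function $D_N$ decreases nowhere. Once $u_\tau-u<\eta$, it changes on $W$ from $u+v$ to $u_\tau+v<L$. Minimality of $\Phi$ therefore gives
$$\mu(C_\tau)\ge\int_W\rho\,(u_\tau-u).$$
Divide by $\operatorname{vol}C_\tau$, and apply (5) to $\rho\mathbf 1_W$. Since $f$ is continuous at $x_k$,
$$f(x_k)\det(I-s_kP)\ge\int_0^b(\rho\mathbf 1_W)(x_k+an_k)\det(I+(a-s_k)P)\,da .$$
Let $k\to\infty$, using Fatou's lemma, and then let $\eta\downarrow0$, using (10). We obtain
$$f(x_0)\det(I-sP)\ge\int_0^b\rho(z(a))\det(I+(a-s)P)\,da .$$

By (11), $P=U-\delta I$ is admissible for small $\delta>0$. Let $\delta\downarrow0$ and then $b\uparrow\ell$. With $J(a)=\det(I+(a-s)U)$, the result is
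$$f(x_0)J(0)\ge\int_0^\ell\rho(z(a))J(a)\,da.$$
Now repeat Steps 3 and 4 with $N_1$ and $N_2$ exchanged. By (11), the matrix $P=-U-\delta I\prec V$ is admissible for small $\delta$, and it gives the same lower bound for $f(x_0')J(\ell)$. Thus
$$c:=\min\{f(x_0)J(0),\,f(x_0')J(\ell)\}\ \ge\ \int_0^\ell\rho(z(a))J(a)\,da.\tag{12}$$

*Step 5: contradiction.* By (11), $J>0$ on $(0,\ell)$, so $c>0$. Suppose $d\ge2$. Then $J^{1/(d-1)}$ is a geometric mean of nonnegative affine functions, so it is concave. For $t=a/\ell$,
$$J(a)^{\frac1{d-1}}\ge(1-t)\Big(\frac c{f(x_0)}\Big)^{\frac1{d-1}}+t\Big(\frac c{f(x_0')}\Big)^{\frac1{d-1}} .$$
Equivalently, $J(a)M_t(f(x_0),f(x_0'))\ge c$. This last inequality also holds for $d=1$, where $J\equiv1$.

By (3), $\kappa f(z(a))J(a)\ge c$. Hence (8) gives
$$\int_0^\ell\rho(z(a))J(a)\,da\ \ge\ c\int_0^\ell\omega(z(a))\,da+\theta\int_0^\ell J(a)\,da\ >\ c,$$
which contradicts (12). So $N$ is $L$-separated, and
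$$\sum_i\mu(A_i\setminus N_i)\le\Phi(A)=\int_{\mathbb R^d}(\kappa\omega f+\theta)(L-D_A)_+ .\tag{13}$$

*Step 6: arbitrary norms.* Choose a round norm with $\|\cdot\|\le\|\cdot\|_\theta\le(1+\theta)\|\cdot\|$. Passing to this norm preserves (3) and (8), and does not decrease $D_A$. We thus obtain a family that satisfies (13) and is $L/(1+\theta)$-separated in the original norm. Let $\theta\downarrow0$ along a sequence for which these families converge in Hausdorff distance. The limit is $L$-separated, and upper semicontinuity of the masses gives (9). $\blacksquare$

## IV. Tradeoff between nominal and adversarial errors

We apply Theorem III.3 with two choices of $\omega$. The first compares every joint design of boundaries and abstain region with the best plain classifier.

**Theorem IV.1 (Exchange rate between the errors).** *Suppose $\kappa=\kappa(2\varepsilon)<\infty$. Then*
$$\inf_q\big\{e_{\rm nom}+\kappa\,e_{\rm amb}(\varepsilon)\big\}=e^*(\varepsilon),\tag{14}$$
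*where the infimum is over all classifiers. Consequently, every classifier satisfies*
$$e_{\rm nom}+\kappa\,e_{\rm adv}(\varepsilon)\ge e^*(\varepsilon).\tag{15}$$
*If $f$ is valley-free, and in particular if it is log-concave, then $\kappa=1$.*

*Proof.* Given a $2\varepsilon$-separated family $A$, output $i$ on $A_i$ and abstain elsewhere. This classifier has $e_{\rm amb}=0$ and $e_{\rm nom}=1-\sum_i\mu_i(A_i)$. By (2), the infimum in (14) is at most $e^*(\varepsilon)$.

For the reverse inequality, we show that all Borel sets $R_1,\dots,R_m$, disjoint or not, satisfy
$$1-e^*(\varepsilon)\ge\sum_i\mu_i(R_i)-\kappa\,\mu(O_R).\tag{16}$$
This suffices. For $R_i=\{q_i>t\}$, the set $O_R$ consists of the points where the second largest supremum in Definition 1 exceeds $t$. Integrating (16) over $t\in(0,1)$ therefore gives (14), and (15) follows from (1).

To prove (16), put $S=\bigcup_iR_i$. The sets $R_i\setminus O_R$ are $\varepsilon$-separated, and
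$$\sum_i\mu_i(R_i\setminus O_R)\ge\sum_i\mu_i(R_i)-\mu(O_R\cap S).\tag{17}$$
Choose compact sets $A_i\subset(R_i\setminus O_R)\cap\Omega$ that lose total mass at most $\eta$. A point of $R_j$ is at distance at least $\varepsilon$ from every $A_i$ with $i\ne j$. Hence
$$O_A\subset O_R\setminus S.\tag{18}$$

Let $\alpha_i=(\varepsilon-\operatorname{dist}(\cdot,A_i))_+$. On the open set $O_A$, the sum of the two largest $\alpha_i$ equals $2\varepsilon-D_A>0$. Define the lower semicontinuous weight
$$\omega=\frac{1}{2\varepsilon-D_A}\ \text{ on }O_A,\qquad\omega=0\ \text{ elsewhere}.$$

We verify (8) with $L=2\varepsilon$. Consider a segment of length less than $2\varepsilon$ from $x\in A_i$ to $x'\in A_j$, where $i\ne j$, and put $\beta=\max_{l\ne i}\alpha_l$. The sum $\alpha_i+\beta$ is positive on the whole segment. Thus $\phi=\beta/(\alpha_i+\beta)$ is Lipschitz there, with $\phi(x)=0$ and $\phi(x')=1$.

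Until $\phi$ first reaches $1/2$, the function $\alpha_i$ is strictly the largest. On this initial part, the points with $\phi>0$ lie in $O_A$. Since $\alpha_i$ and $\beta$ are $1$-Lipschitz, at almost every such point
$$|\phi'|\le\frac{\alpha_i|\beta'|+\beta|\alpha_i'|}{(\alpha_i+\beta)^2}\le\frac1{\alpha_i+\beta}=\omega .$$
Also $\phi'=0$ almost everywhere on $\{\phi=0\}$. The initial part thus contributes at least $1/2$ to the integral of $\omega$. The same argument from $x'$ gives another $1/2$ on a part where $\alpha_j$ is strictly the largest. The two parts are disjoint, so (8) holds.

Theorem III.3 now gives $2\varepsilon$-separated compact subsets of the $A_i$, at a loss of mass at most $\kappa\mu(O_A)$. By (2), (17), and (18),
$$1-e^*(\varepsilon)\ge\sum_i\mu_i(R_i)-\mu(O_R\cap S)-\eta-\kappa\,\mu(O_R\setminus S).$$
Since $\kappa\ge1$ and $\eta>0$ is arbitrary, (16) follows. $\blacksquare$

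For valley-free data, (15) says that $e^*(\varepsilon)-e_{\rm adv}(\varepsilon)\le e_{\rm nom}$. The robustness gained over boundary tuning, whether by abstaining or by randomizing, is at most the nominal error paid. The second choice of $\omega$ compares different radii.

**Theorem IV.2 (Growth with the attack radius).** *Let $0<\varepsilon\le r$ and suppose $\kappa=\kappa(2r)<\infty$. Every plain classifier satisfies*
$$e^*(r)\le e_{\rm adv}(\varepsilon)+\kappa\Big(\frac r\varepsilon-1\Big)e_{\rm amb}(\varepsilon).\tag{19}$$
*Consequently,*
$$e^*(r)\le\Big(1+\kappa\Big(\frac r\varepsilon-1\Big)\Big)e^*(\varepsilon).\tag{20}$$
*If $f$ is valley-free, then $e^*(\varepsilon)/\varepsilon$ is nonincreasing.*

*Proof.* Let $\mathcal R_i$ be the decision regions. The sets $\mathcal R_i\setminus O_{\mathcal R}$ are $2\varepsilon$-separated. The complement of their union has mass $e_{\rm amb}(\varepsilon)$, and
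$$\sum_i\mu_i(\mathcal R_i\setminus O_{\mathcal R})=1-e_{\rm adv}(\varepsilon).$$
Choose compact subsets $A_i$ of these sets, inside $\Omega$, that lose total $\mu$-mass at most $\eta$. Let $G=\mathbb R^d\setminus\bigcup_iA_i$.

A segment between different members of $A$ spends length at least $2\varepsilon$ in the open set $G$. Thus $\omega=\mathbf 1_G/(2\varepsilon)$ satisfies (8). Also $D_A\ge2\varepsilon$ everywhere. Theorem III.3 with $L=2r$ gives $2r$-separated subsets at a loss of at most
$$\kappa\,\frac{2r-2\varepsilon}{2\varepsilon}\,\mu(G)\le\kappa\Big(\frac r\varepsilon-1\Big)\big(e_{\rm amb}(\varepsilon)+\eta\big).$$
Use (2) and let $\eta\downarrow0$ to obtain (19). Then (20) follows from (1) by taking the infimum over plain classifiers. $\blacksquare$

**Remark 2 (From infinitesimal to finite attacks).** Let $\mathcal S=\liminf_{\varepsilon\downarrow0}e_{\rm amb}(\varepsilon)/(2\varepsilon)$ be the weighted area of the decision boundary of a plain classifier. Since $e_{\rm adv}\le e_{\rm nom}+e_{\rm amb}$ for such a classifier, (19) gives
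$$e^*(r)\le e_{\rm nom}+2\kappa(2r)\,r\,\mathcal S .$$
On valley-free data, an accurate classifier with a small boundary thus guarantees the existence of a robust one, with no assumption on the curvature of that boundary. The robust classifier is in general a different one. On a bounded domain, changing a classifier at finitely many points can raise its own adversarial error to one. $\square$

**Remark 3 (Other data models).** If $\mu$ is within total variation distance $\eta$ of a valley-free distribution, then $e_{\rm nom}+e_{\rm adv}(\varepsilon)\ge e^*(\varepsilon)-3\eta$. To see this, keep the conditional law of the label and change the law of the observation. Each of the three terms moves by at most $\eta$.

If the observation is an injective Borel image of a Gaussian latent vector, and the attacker perturbs that vector, both theorems apply in the latent space with $\kappa=1$. $\square$

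We next show that the definition of valley-free is exact in every dimension.

**Theorem IV.3 (Characterization of exchange rate one).** *The following are equivalent.*

*(i) The density $f$ is valley-free.*

*(ii) The inequality $e_{\rm nom}+e_{\rm amb}(\varepsilon)\ge e^*(\varepsilon)$ holds for every norm, every $\varepsilon>0$, every classification problem with pooled density $f$, and every classifier.*

*(iii) Statement (ii) holds for the Euclidean norm and deterministic classifiers.*

*Proof.* Theorem IV.1 shows that (i) implies (ii), which contains (iii).

Suppose that (i) fails. By continuity, if (3) held with $\kappa=1$ at all midpoints, it would hold for all $t$. Hence there are distinct $x,x'\in\Omega$, with midpoint $z$, such that $M_{1/2}(f(x),f(x'))>f(z)$. Label them so that $f(x)\ge f(x')>0$, and put $\varepsilon=|x-x'|/2$.

There is $R>\varepsilon$ with
$$\min\big\{f(x)(R-\varepsilon)^{d-1},\,f(x')(R+\varepsilon)^{d-1}\big\}>f(z)R^{d-1}.\tag{21}$$
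For $d=1$, any $R$ works. For $d\ge2$, choose $t\in[0,1)$ with $f(x)(1-t)^{d-1}=f(x')(1+t)^{d-1}$. The common value is $M_{1/2}(f(x),f(x'))$. Take $R=\varepsilon/t$, or take $R$ large if $t=0$.

Move the origin so that $x,z,x'$ lie on one ray, at radii $R-\varepsilon$, $R$, and $R+\varepsilon$. Let $\Theta$ be a small closed cap of directions about this ray. For small $\delta>0$, define
$$\mathcal R_1=[R-\varepsilon,\,R-\varepsilon+\delta]\cdot\Theta,\qquad\mathcal R_2=[R+\varepsilon,\,R+\varepsilon+\delta]\cdot\Theta .$$
Consider the classifier that outputs $1$ on $\mathcal R_1$, outputs $2$ on $\mathcal R_2$, and abstains elsewhere. The set $O_{\mathcal R}$ lies in the shell $R<|y|<R+\delta$, and its directions approach $\Theta$ as $\delta\downarrow0$. Thus
$$e_{\rm amb}(\varepsilon)\le\delta\int_\Theta f(R\vartheta)R^{d-1}\,d\vartheta+o(\delta).$$

Now let $A$ be any $2\varepsilon$-separated compact family. On a ray with direction in $\Theta$, let $R-\varepsilon+a$ be the largest radius in $A_1\cap\mathcal R_1$, with $a=0$ if there is none. Then $A_1$ misses length at least $\delta-a$ of $\mathcal R_1$, and $A_2$ misses length at least $a$ of $\mathcal R_2$. Hence, uniformly in $A$,
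$$\sum_{i=1}^2\mu(\mathcal R_i\setminus A_i)\ge\delta\int_\Theta\min_\pm\big\{f((R\pm\varepsilon)\vartheta)(R\pm\varepsilon)^{d-1}\big\}\,d\vartheta-o(\delta).$$
By (21), we can fix $\Theta$ and then $\delta$ so that the left side is at least $e_{\rm amb}(\varepsilon)+c$, with $c>0$ independent of $A$.

Assign the true label $i$ on $\mathcal R_i$ for $i=1,2$. Elsewhere, let the label be uniform on $m$ classes, where $m>1/c$. Then $e_{\rm nom}=1-\mu(\mathcal R_1\cup\mathcal R_2)$, and
$$\sum_i\mu_i(A_i)\le\sum_{i=1}^2\mu(\mathcal R_i\cap A_i)+\frac1m\le1-e_{\rm nom}-e_{\rm amb}(\varepsilon)-c+\frac1m .$$
By (2), $e^*(\varepsilon)>e_{\rm nom}+e_{\rm amb}(\varepsilon)$, so (iii) fails. $\blacksquare$

The two examples below show that (15) and (20) cannot be improved.

**Example 1 (The whole line is attained).** Let $x$ be uniform on $(0,1)^d$, and let its label indicate which of $m$ equal intervals contains $x_1$. Take any $\ell_p$ norm and $\varepsilon\le1/(4m)$. For $0\le w\le\varepsilon$, classify by the interval, but abstain within distance $w$ of the $m-1$ boundaries. Then
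$$e_{\rm nom}=2(m-1)w,\qquad e_{\rm adv}(\varepsilon)=2(m-1)(\varepsilon-w).$$

For $\varepsilon'<\varepsilon$, pair each point within $2\varepsilon'$ to the left of a boundary with its translate by $2\varepsilon'$ in the first coordinate. These pairs are disjoint. A $2\varepsilon$-separated family places at most one point of each pair in its own class. Together with the case $w=0$, this gives $e^*(\varepsilon)=2(m-1)\varepsilon$.

Equality therefore holds in (15) for every $w$. The optimal tradeoff curve is exactly this segment of slope $-1$, and abstain bands around the boundaries, as used in [1], trace all of it. $\square$

**Example 2 (A valley of depth $k$).** Let $d=1$, $\Omega=(-1,1)$, $k\ge1$, and $0<w\le1/4$. Set $f=c$ on $(-w,w)$ and $f=kc$ on the rest of $\Omega$, where $c$ normalizes the mass. The label is the sign of $x$. For $w\le r\le1/2$,
$$e^*(r)=2cw+2kc(r-w).$$
Indeed, the sign classifier attains this value, which is at most $1/2$. Two nonempty $2r$-separated sets miss an interval of length $2r$, whose mass is at least this value. If one set is empty, the error is at least $1/2$.

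For $w\le\varepsilon\le2w$, abstaining on $(-w,w)$ gives $e_{\rm nom}=2cw$ and $e_{\rm adv}(\varepsilon)=2c(\varepsilon-w)$. Thus
$$e_{\rm nom}+k\,e_{\rm adv}(\varepsilon)=e^*(\varepsilon).$$
Taking $\varepsilon=w$ gives equality in (20) with $\kappa=k$. The two jumps of $f$ can be smoothed with an arbitrarily small change in all errors, while keeping the valley depth at most $k$.

As $k\to\infty$ with $w<\varepsilon\le 2w$, both errors of the abstaining classifier tend to zero, while $e^*(\varepsilon)\to(\varepsilon-w)/(1-w)>0$. A deep valley can therefore make abstaining arbitrarily better than boundary tuning. $\square$

## V. Conclusion and future work

We have compared abstaining with boundary tuning for every norm, dimension, and number of classes. The rate at which nominal error can be exchanged for adversarial error is at most the valley depth of the data density, and this rate is attained. For log-concave data the rate is one, and the optimal adversarial error at most doubles when the attack radius doubles.

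Two questions remain open. First, like the reduction in [4], our construction is not computationally efficient, and it would be useful to implement it with few queries to the original classifier. Second, Theorem IV.3 characterizes the inequality with $e_{\rm amb}$. We do not know the exact class of densities for which the weaker inequality with $e_{\rm adv}$ always holds.
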